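# An Extrinsic Additive-index Model for Spherical Data: Identifiability with Three or More Twisted Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Extrinsic regression for a spherical response constructs a function in the ambient space and divides it by its length. With a single index, that length cannot be recovered from the mean direction. We ask what is lost when the ambient function is a sum of several ridge functions, with unknown indices and unknown vector-valued links. We prove that only one positive factor is lost, provided there are at least three linearly independent indices and every link is twisted, meaning that its first three derivatives are linearly independent on a dense open set. Among all continuous representations with no more indices, the mean direction then determines the indices, and it determines the links up to this factor and their intercepts. An explicit example shows that the result is false for two indices. Under further smoothness, design and non-degeneracy conditions, M-estimation recovers the links at the univariate nonparametric rate on interior intervals, and one Newton step gives root-$n$ asymptotically normal indices. The concentration need not be a smooth function of the predictors.

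## 1 Introduction

Regression of a unit vector $Y\in\mathbb S^{d-1}$, $d\ge3$, on Euclidean predictors is complicated by the fact that effects cannot be added on a sphere. Extrinsic methods work in $\mathbb R^d$ and return to the sphere through the projection $\mathcal P(v)=v/\|v\|$. Parametric versions were studied by Presnell et al. (1998) and Rosenthal et al. (2014), and a nonparametric version by Lin et al. (2017). Hong et al. (2025) introduced the extrinsic single-index model, whose mean direction is $\mathcal P(g(\beta^Tx))$ for an unknown curve $g$. Other single-index methods that cover spherical responses include those of Bhattacharjee and Müller (2023) and Chen et al. (2026).

A single index confines the mean direction to a curve. Hong et al. (2025) suggest using several indices and point to identifiability as a difficulty, without specifying a model. Sufficient dimension reduction (Ying and Yu, 2022) allows several indices but identifies only their span. In Euclidean regression, individual indices are retained by the additive-index model (Chen, 1991; Lin and Kulasekera, 2007). Yuan (2011) proved that this model is identifiable when the indices are linearly independent and at most one ridge function is quadratic. Its extrinsic analogue is

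$$m(x)=\mathcal P\Big(\sum_{k=1}^K g_k(\beta_k^Tx)\Big).\tag{1.1}$$

The Euclidean theory assumes that the sum itself is known. In (1.1), it is known only up to an arbitrary positive function of $x$. When $K=1$, this ambiguity is real, since $g_1$ can be multiplied by any positive continuous function of the index. This raises the question of the present article: **how much does the projection forget when there are several indices?**

We make three contributions. First, for $K\ge3$ linearly independent indices and twisted links, we show that the direction of the sum determines its length up to a constant, and also determines its decomposition into at most $K$ ridge functions (Theorem 3.1). The predictors may range over an arbitrarily small open convex set, and competing links need only be continuous. Second, we show that three indices are needed, and that Yuan's condition is no longer sufficient after projection (Section 5). Third, under the regularity conditions in the Appendix, we prove that the indices and links depend on $m$ in a Lipschitz manner, and derive convergence rates and asymptotic normality (Theorems 4.1–4.3). To our knowledge, identifiability of (1.1) has not been studied before.

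Several ingredients of the proofs are borrowed. Removing ridge terms by directional derivatives goes back at least to Diaconis and Shahshahani (1984). Lemma S1 uses the fact that the edge directions of a skew quadrilateral determine its shape, which is familiar in location recovery from directions (Hand et al., 2018). Our study of complex zeros is in the spirit of the irreducibility results of Rubel et al. (1978), and poles were used to identify neural networks by Fefferman (1994). Unlike these two works, we do not start from analytic functions. The required analyticity is a consequence of the existence of a second representation. The statistical proofs adapt the compactness argument of Breiman and Friedman (1985) and the series arguments of Newey (1994).

Section 2 defines the model and estimators. Section 3 treats identifiability, Section 4 gives asymptotic results, Section 5 presents counterexamples, and Section 6 concludes. Assumptions are collected in the Appendix and proofs in the Supplementary Material that follows it.

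## 2 Model and Estimation Methods

### 2.1 The model

Let $\mathcal X\subset\mathbb R^p$ be non-empty, open and convex. A *representation* with $K$ indices is a nowhere-vanishing function

$$\mu(x)=\sum_{k=1}^Kg_k(\beta_k^Tx),\qquad x\in\mathcal X,$$

where the $\beta_k$ are unit vectors and each link $g_k$ is a continuous map from $I_k=\{\beta_k^Tx:x\in\mathcal X\}$ to $\mathbb R^d$. Given a loss $\psi$, let $m(x)$ minimize $\mathbb E[\psi(Y-a)\mid X=x]$ over unit vectors $a$. The *extrinsic additive-index model* states that $m=\mathcal P(\mu)$ for some representation $\mu$.

We call $g_k$ **twisted** if, on a dense open subset of $I_k$, it is $C^3$ and $g_k',g_k'',g_k'''$ are linearly independent. For $d=3$, this says that curvature and torsion are non-zero on that subset. A real-analytic link is twisted exactly when its image is not contained in an affine plane.

**Remark 2.1.** For least squares, the model reads $\mathbb E[Y\mid X=x]=\rho(x)\mathcal P(\mu(x))$, with $\rho>0$ unspecified. Fitting an additive-index model to $Y$ in $\mathbb R^d$ and projecting afterwards would also impose a structure on $\rho$, which measures concentration. We therefore place the projection inside the loss.

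### 2.2 Implementation

Let $(X_i,Y_i)$, $i\le n$, be independent and identically distributed. Write $\theta=(\beta_k,g_k)_{k\le K}$ and $\ell(y,v)=\psi(y-\mathcal P(v))$, and let $\dot\ell,\ddot\ell$ be the gradient and Hessian in $v$. With $\Theta$ the compact Hölder class in (A2), define

$$\hat\theta\in\arg\min_{\theta\in\Theta}\sum_{i=1}^n\ell(Y_i,\mu_\theta(X_i)).\tag{2.1}$$

We refine the indices by one Newton step. Place the origin in $\mathcal X$. For $B=(\beta_1,\dots,\beta_K)$ of full rank, let $P_B$ project onto its column space, and define the *box*

$$\mathcal Q(B)=\{x:\ \max_k|\beta_k^Tx|\le r,\ \|x-P_Bx\|\le r\}.$$

The radius $r$ is fixed and small enough that the box for the true indices lies in $\mathcal X$.

Compute (2.1) from the first $\lfloor n/2\rfloor$ observations, obtaining $\tilde B,\tilde g_k,\tilde\mu$, and put $\tilde{\mathcal Q}=\mathcal Q(\tilde B)$. Divide $[-r,r]$ into $M=\lceil n^{1/5}\rceil$ equal intervals. Let $V_n$ be the space of pairs $(A,b)$ such that

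- $A(x)=\sum_kh_k(\tilde\beta_k^Tx)$, where each $h_k$ is piecewise quadratic and possibly discontinuous, and $A\perp\tilde\mu$ in $L^2(\tilde{\mathcal Q})$;
- $b=(b_1,\dots,b_K)$, where $b_k\perp\tilde\beta_k$.

Each pair defines a function

$$G(x)=A(x)+\sum_k\tilde g_k'(\tilde\beta_k^Tx)\,b_k^Tx.\tag{2.2}$$

Let $\mathbb P_2$ denote the average over the remaining $n_2$ observations. Find $(\hat A,\hat b)\in V_n$ whose function $\hat G$ solves the linear system

$$\mathbb P_2\big[1_{\tilde{\mathcal Q}}\,G^T\{\dot\ell(Y,\tilde\mu)+\ddot\ell(Y,\tilde\mu)\hat G\}\big]=0\quad\text{for all }(A,b)\in V_n,\tag{2.3}$$

and set $\check\beta_k=\mathcal P(\tilde\beta_k+\hat b_k)$. If $\tilde B$ or the system is degenerate, set $\check\beta_k=\tilde\beta_k$.

## 3 Identifiability

Relabelling the terms, or replacing $(\beta_k,g_k(t))$ by $(-\beta_k,g_k(-t))$, does not change $\mu$. We call any combination of these operations an *alignment*.

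**Theorem 3.1.** *Let $d\ge3$. Let $\mu$ be a representation with $K\ge3$ linearly independent indices and twisted links. Let $\mu^*(x)=\sum_{l=1}^Lh_l(\gamma_l^Tx)$ be any representation with $L\le K$ and $\mathcal P(\mu^*)=\mathcal P(\mu)$ on $\mathcal X$. Then $L=K$ and, after alignment,*

$$\gamma_k=\beta_k,\qquad h_k=c\,g_k+a_k\qquad(k=1,\dots,K),$$

*where $c>0$ and $a_1,\dots,a_K\in\mathbb R^d$ sum to zero. In particular, $\mu^*=c\mu$.*

The competitor is not assumed to have independent indices, or links that are differentiable or twisted. Applying the theorem to whichever of two representations has more terms gives the following.

**Corollary 3.2.** *Among representations with at least three linearly independent indices and twisted links, the mean direction determines $K$. It determines the indices and links up to the transformations in Theorem 3.1.*

**Remark 3.1.** The proof has two main stages. If some $\gamma_l$ is not parallel to any $\beta_k$, then $h_l$ must solve a linear differential equation with constant coefficients. The ratio $\|\mu^*\|/\|\mu\|$ can then be continued into the complex domain, where it has neither zeros nor poles. It is therefore exponential in the relevant variables, which twisted links do not permit. Both stages use the third index.

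## 4 Asymptotic Results

From now on, $\beta_k,g_k,\mu,m$ denote the true quantities, and $m_\theta=\mathcal P(\mu_\theta)$. Fix compact intervals $J_k\subset I_k$. For $\theta=(\gamma_k,h_k)_{k\le K}\in\Theta$, define

$$D(\theta)=\inf\sum_{k=1}^K\Big\{\|\gamma_k-\beta_k\|+\|c\,h_k+a_k-g_k\|_{L^2(J_k)}\Big\}.$$

The infimum is over alignments, $c>0$, and vectors $a_k$ that sum to zero. We first show that undoing the projection costs only a constant factor in accuracy.

**Theorem 4.1.** *Under (A1)–(A3), there is a constant $C$, depending on the true parameter, $\mathcal X$, $\Theta$ and the $J_k$, such that*

$$D(\theta)\le C\,\|m_\theta-m\|_{L^2(\mathcal X)}\qquad\text{for all }\theta\in\Theta.$$

**Theorem 4.2.** *Under (A1)–(A4), with $\alpha>3$ the Hölder exponent in (A2),*

$$\|m_{\hat\theta}-m\|_{L^2(\mathcal X)}+D(\hat\theta)=O_P\big(n^{-\alpha/(2\alpha+1)}\big).$$

This is the usual rate for a single function of one variable (Stone, 1982).

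To describe the limit of the Newton step, put $\mathcal Q=\mathcal Q(B)$. Let $V$ be defined like $V_n$, but with the true $B$ and $\mu$ and with arbitrary $h_k\in L^2[-r,r]$. Associate $G$ with $(A,b)\in V$ as in (2.2), using the true links. With $W(x)=\mathbb E[\ddot\ell(Y,\mu(x))\mid X=x]$, the form

$$\langle(A_1,b_1),(A_2,b_2)\rangle_W=\mathbb E[1_{\mathcal Q}\,G_1^TWG_2]$$

makes $V$ a Hilbert space on which $(A,b)\mapsto b$ is continuous; see Section S5. Let $\chi(x)$ be the $d\times Kp$ matrix whose columns are the functions $G$ of the Riesz representers of the coordinates of $b$.

**Theorem 4.3.** *Under (A1)–(A4), after alignment,*

$$\sqrt{n_2}\ \mathrm{vec}(\check B-B)\ \overset{d}{\to}\ N(0,\Sigma),\qquad \Sigma=\mathrm{Cov}\big\{1_{\mathcal Q}(X)\,\chi(X)^T\dot\ell(Y,\mu(X))\big\}.$$

**Remark 4.1.** Neither the design density nor the concentration is assumed to be continuous. The matrix $\Sigma$ is singular because the indices have unit length. We do not claim efficiency, since the step uses only half of the sample and one box.

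## 5 Examples

**Example 5.1 (two indices are not enough).** On $\mathcal X=\{0<x_2<x_1\}$, put $a=x_1+x_2$ and $b=x_1-x_2$. Direct multiplication gives

$$\frac{8x_1x_2}{x_1^2-x_2^2}\begin{pmatrix}x_1^{-1}+2x_2^{-1}\\ x_1^2-x_2^2\\ x_1^4-x_2^4\end{pmatrix}=\begin{pmatrix}4a^{-1}+12b^{-1}\\ 2a^2-2b^2\\ a^4-b^4\end{pmatrix}.$$

The multiplier is positive, so both vectors have the same projection onto $\mathbb S^2$. The first has indices $x_1,x_2$, and the second has indices $x_1\pm x_2$. All four links are invertible linear images of $(t^{-1},t^2,t^4)$, $t>0$. The first three derivatives of this curve have determinant $-240/t$, so all four links are twisted. Appending zero coordinates gives a counterexample for every $d\ge3$.

**Example 5.2 (the Euclidean condition is not enough).** Let $\mu(x)=g(x_1)+\sum_{k=2}^Kv_ke^{x_k}$, where $g$ is twisted and $g,v_2,\dots,v_K$ have positive first coordinates. The indices are independent and no link is quadratic. Nevertheless,

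$$e^{-x_1}\mu(x)=e^{-x_1}g(x_1)+\sum_{k=2}^Kv_ke^{x_k-x_1}$$

has the same projection and different indices. Links that are curved but planar can also fail. For example, $v_0\|x\|^2+\sum_kv_kx_k$ is additive in every orthonormal coordinate system.

**Example 5.3 (the number of competing terms must be restricted).** Every polynomial is a finite sum of ridge functions. If $\mu$ has twisted polynomial links, then $(1+\|x\|^2)\mu$ is another representation of the same mean direction, with more terms.

## 6 Conclusion

Projection onto the sphere discards the length of a single-index function. For three or more independent indices with twisted links, additivity restores that length up to a constant. Under the stated regularity conditions, the indices and links can then be estimated at the familiar semiparametric rates from the mean direction alone.

Several questions remain. Twistedness is sufficient, but we have not found a necessary and sufficient condition on the links. Example 5.1 suggests that the exceptional two-index models deserve their own classification. Finally, (2.1) is non-convex, and we have not studied its computation or finite-sample performance.

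## Appendix

The following assumptions are used only for the estimation results.

**(A1)** The open convex set $\mathcal X$ contains the origin and lies in the unit ball. The predictor $X$ takes values in $\mathcal X$ and has a density $f$ that is bounded above and away from zero there.

**(A2)** For fixed $\alpha>3$ and $R<\infty$, the set $\Theta$ consists of all $\theta$ with $K$ unit indices, links of Hölder-$\alpha$ norm at most $R$ on $[-1,1]$, and $\|\mu_\theta\|\ge1$ on $\mathcal X$. The true parameter lies in $\Theta$ and has $K\ge3$ linearly independent indices and twisted links.

**(A3)** For $i\ne j$, the vectors $g_i''(t),g_i'''(t),g_j''(t'),g_j'''(t')$ span at least three dimensions for a dense set of $(t,t')\in I_i\times I_j$.

**(A4)** The loss $\psi$ is $C^3$. For some $c_0>0$, almost every $x$ and every unit vector $a$,

$$\mathbb E[\psi(Y-a)-\psi(Y-m(x))\mid X=x]\ge c_0\|a-m(x)\|^2.$$

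Condition (A3) prevents the second derivatives of two links from staying in a common plane. For least squares, the left side in (A4) equals $\rho(x)\|a-m(x)\|^2$, so it suffices that $\rho$ be bounded away from zero.

Condition (A4) also holds for the exponential squared loss $1-e^{-\|u\|^2/\lambda}$ of Hong et al. (2025), with $\lambda$ fixed, if $Y\mid X=x$ is von Mises–Fisher with mean direction $m(x)$ and concentration $\kappa(x)$ in a compact subset of $(0,\infty)$. To see this, write $\int_{\mathbb S^{d-1}} e^{v^Ty}dy=\Psi(\|v\|^2)$, where $\Psi$ is a power series with positive coefficients. The conditional risk is

$$1-e^{-2/\lambda}\,\Psi\big((\kappa+2/\lambda)^2-2\kappa\|a-m\|^2/\lambda\big)\big/\Psi(\kappa^2),$$

and $\Psi'\ge\Psi'(0)>0$ on $[0,\infty)$.

## Supplementary Material

We use coordinates $u_k=\beta_k^Tx$ and write $F(u)=\sum_kg_k(u_k)$ and $\partial_k=\partial/\partial u_k$. The exterior product $\wedge$ of vectors vanishes exactly when they are linearly dependent. An *exponential polynomial* is a finite sum of polynomials multiplied by exponentials of complex linear forms.

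### S1 Two lemmas

**Lemma S1.** *Let $a,a^*$ be $\mathbb R^d$-valued maps on a set, with $a$ non-constant. Let $g,h$ be continuous on an open interval, with $g$ twisted. Suppose that $a(s)+g(t)$ never vanishes and*

$$a^*(s)+h(t)=w(s,t)\{a(s)+g(t)\}$$

*for a real function $w$. Then $w$ is constant.*

*Proof.* Take $s,s'$ with $a(s)\ne a(s')$. The four vectors $a+g$ evaluated at $(s,t),(s,t'),(s',t),(s',t')$ span the same space as

$$a(s)-a(s'),\qquad a(s)+g(t),\qquad a(s)+g(t').$$

No arc of $g$ lies in an affine plane, so this space has dimension three for a dense set of $(t,t')$. The only linear relation among the four vectors is then the one with coefficients proportional to $(1,-1,-1,1)$.

The four vectors $a^*+h$ satisfy this relation too, so the four values of $w$ agree. Since $w$ is continuous in $t$, they agree for all $t,t'$. Finally, any two points with the same value of $a$ can be compared through a third point with a different value. ∎

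**Lemma S2.** *Let $K\ge3$ and let all links be twisted. For non-zero $v\in\mathbb R^d$ and $e\in\mathbb R^K$, the function $v\wedge F\wedge\partial_eF$ cannot vanish on a non-empty open set where the links are $C^3$.*

*Proof.* Suppose it vanishes on a product of intervals. Each $g_k'$ takes three independent values there. Hence a generic linear map $\pi:\mathbb R^d\to\mathbb R^2$ with $\pi v=0$ makes each $f_k'=\pi g_k'$ take two independent values. Applying $\partial_i\partial_j$, $i\neq j$, to $\det(\pi F,\pi\partial_eF)=0$ gives

$$\det\big(f_i'(u_i),e_jf_j''(u_j)\big)=\det\big(e_if_i''(u_i),f_j'(u_j)\big).$$

Two values of $u_j$ with independent $f_j'(u_j)$ show that $e_if_i''=\Lambda_if_i'$ for a constant $2\times2$ matrix $\Lambda_i$. The identity then gives $\Lambda_j=\operatorname{adj}\Lambda_i$ for all $i\ne j$.

With three indices, this forces $\Lambda_i=\operatorname{adj}\Lambda_i$, so $\Lambda_i$ is scalar. For an $i$ with $e_i\ne0$, the vector $f_i'$ therefore has a fixed direction, a contradiction. ∎

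### S2 Proof of Theorem 3.1

Write $\mu^*=w\mu$, with $w$ positive and continuous.

**Step 0: reductions.** If a vector in $\mathbb R^p$ is orthogonal to every $\gamma_l$, then $\mathcal P(\mu)$ is constant in that direction. By Lemma S2, the vector is orthogonal to every $\beta_k$. Thus the span of the $\gamma_l$ contains that of the $\beta_k$. Since $L\le K$, we have $L=K$, and the forms $y_l=\gamma_l^Tx$ are a second linear coordinate system on $u$-space. Write

$$H=\sum_lh_l(y_l)=wF,\qquad D_l=\partial/\partial y_l.$$

In Steps 0–4 we work on an open product of intervals $Q$ on which all $g_k$ are $C^3$ with independent first three derivatives. We shrink $Q$ when convenient.

No $h_l$ has an arc in a line. Indeed, if an arc lay in a line with direction $v$, then $v\wedge H$ would be constant along $D_l$ on an open set. There $v\wedge F\wedge D_lF=0$, contrary to Lemma S2.

Let $S$ be the set of $k$ for which $u_k$ is proportional to some $y_l$, and align so that $y_k=u_k$ for $k\in S$. Let $N$ be the complement of $S$, put $q=|N|$, and write $u=(s,z)$ with $s=u_S$ and $z=u_N$. Put

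$$a(s)=\sum_{k\in S}g_k(u_k),\qquad a^*(s)=\sum_{k\in S}h_k(u_k).$$

We shall prove that $q=0$. Rescaling a form $y_l$, with the corresponding change in $h_l$, is harmless for this purpose.

**Step 1: $q\ne1$.** Suppose $N=\{K\}$. We may write $y_K=z+\xi^Ts$ with $\xi\ne0$. Since $|S|\ge2$, the differential of $a$ has rank at least two at some point. Hence $a$ is non-constant on $\{\xi^Ts=\sigma\}$ for all $\sigma$ in some interval.

Lemma S1, applied for each such $\sigma$, shows that $w=w(\sigma)$. Consequently $h_K$ is differentiable there and

$$h_K'(z+\sigma)=w(\sigma)\,g_K'(z).\tag{S.1}$$

Varying $z$ with $z+\sigma$ fixed shows that $g_K'$ has locally constant direction. This contradicts the independence of $g_K'$ and $g_K''$.

**Step 2: $h_l$ is an exponential polynomial for every $l\in N$.** Fix $l\in N$, write $y=y_l=\sum_j\xi_ju_j$, and let $T=\{j:\xi_j\ne0\}$. Then $|T|\ge2$. Suppose that $k$ satisfies the following two conditions:

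1. $T\setminus\{k\}$ contains two elements $i,i'$.
2. For each $l'\ne l$ with $y_{l'}\in\operatorname{span}(u_k,y)$, either $y_{l'}$ is proportional to $u_k$, or $h_{l'}$ is already known to be an exponential polynomial.

Put $t=u_k$ and consider the identity

$$0=F\wedge H=\sum_{j,l'}g_j(u_j)\wedge h_{l'}(y_{l'}).$$

We remove most of its terms by differentiation in the sense of distributions.

A term with $y\notin\operatorname{span}(u_j,y_{l'})$ is annihilated by $\partial_e$ for some $e$ with $u_j(e)=y_{l'}(e)=0$ and $y(e)=1$. On functions of $(t,y)$, this derivative acts as $\partial_y+u_k(e)\partial_t$.

Every other term is a function of $(u_j,y)$. Those with $j\ne k$ are annihilated by

$$\big(\partial_k-(\xi_k/\xi_i)\partial_i\big)\big(\partial_k-(\xi_k/\xi_{i'})\partial_{i'}\big),$$

which acts on functions of $(t,y)$ as $\partial_t^2$.

By condition 2, the remaining terms sum to $g_k(t)\wedge\{h_l(y)+E(t,y)\}$ for an exponential polynomial $E$. The part containing $E$ is annihilated by a monic polynomial in $\partial_y$.

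Applying the product of all these operators gives, on a rectangle,

$$\Big(\partial_y^\nu+\sum_{j<\nu}p_j(\partial_t)\partial_y^j\Big)\{g_k''(t)\wedge h_l(y)\}=0$$

for some $\nu$ and polynomials $p_j$. Integrating against a test function $\phi(t)$ yields

$$\Big(\int\phi\, g_k''\Big)\wedge h_l^{(\nu)}=\sum_{j<\nu}v_j(\phi)\wedge h_l^{(j)}$$

with constant vectors $v_j(\phi)$.

Since $g_k''$ and $g_k'''$ are independent, two test functions give independent vectors $b_1,b_2$ of the form $\int\phi g_k''$. The map $v\mapsto(b_1\wedge v,b_2\wedge v)$ is injective. Applying a left inverse gives $h_l^{(\nu)}=\sum_{j<\nu}C_jh_l^{(j)}$ with constant matrices $C_j$. Thus $h_l$ is an exponential polynomial.

It remains to find $k$. If $|T|\ge3$, every $k$ satisfies condition 1. The $K$ planes $\operatorname{span}(u_k,y)$ are distinct and meet pairwise only in the line spanned by $y$. There are only $K-1$ other forms $y_{l'}$, so one of these planes contains none of them. This settles all $l$ with $|T|\ge3$.

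If $|T|=2$, choose $k\notin T$. Any other $y_{l'}$ in $\operatorname{span}(u_k,y)$ is either proportional to $u_k$ or has three non-zero coefficients. The latter case has just been settled, so condition 2 holds.

**Step 3: if $q\ge2$, then $\log w(s,\cdot)$ is affine for a dense set of $s$.** By Step 2, for every real $s$ the function $H(s,\cdot)$ extends to an exponential polynomial on $\mathbb C^q$. The $y_l$, $l\in N$, are affine coordinates on this space.

*(a) For $j\in N$, the link $g_j$ is a ratio of exponential polynomials.* Let $u,u'$ differ in only one coordinate, other than $j$, chosen so that $v=F(u)-F(u')\ne0$. Let their common $j$th coordinate $t$ vary. Then $v$ is constant and

$$w(u)^{-1}\,H(u)\wedge H(u')=v\wedge H(u').$$

The right side is not identically zero, since $g_j$ has no arc in a line. Both exterior products are exponential polynomials in $t$. Hence $1/w(u)$ is a ratio of exponential polynomials in $t$, and so is $F(u)=H(u)/w(u)$.

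It follows that $F(s,\cdot)$ extends meromorphically to $\mathbb C^q$, with $F\wedge H=0$.

*(b) Let $\bar H$ be either $H$ or $v\wedge H$, for a fixed non-zero $v\in\mathbb C^d$. Outside a meagre set of $s$, the zero set of $\bar H(s,\cdot)$ contains no complex hypersurface.*

Define $\bar h_l$ and $\bar a^*$ in the same way as $\bar H$. We use two facts. First, each $\bar h_l$ is non-constant on every real interval under consideration, by Step 0. Second, the values of $\bar H(s,\cdot)$ do not lie in a one-dimensional subspace. Otherwise those of $F(s,\cdot)$ would lie in a subspace of dimension at most two, contrary to twistedness.

Suppose $\bar H(s,\cdot)$ vanishes on an irreducible hypersurface $Z$. Its Jacobian has rank at most one on $Z$, so the vectors $\bar h_l'(y_l)$, $l\in N$, are pairwise dependent there.

They cannot be pairwise dependent on all of $\mathbb C^q$. If they were, then, since their arguments vary independently, they would all lie in one fixed line. As $\bar H(s,\cdot)$ has a zero, it would take values in that line, contrary to the second fact.

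Thus some $2\times2$ minor of $(\bar h_l',\bar h_{l'}')$ is a non-zero entire function of $(y_l,y_{l'})$. This minor can be chosen independently of $s$, and it vanishes on $Z$. Hence $Z=Z_0\times\mathbb C^{q-2}$ in the coordinates $y_N$, where $Z_0$ is one of the countably many irreducible components of its zero set in $\mathbb C^2$.

If $q\ge3$, a third function $\bar h_{l''}$ must be constant, which is impossible. If $q=2$, then $S\ne\emptyset$ because $K\ge3$. In this case $\bar h_l+\bar h_{l'}$ is constant on $Z_0$, with value $-\bar a^*(s)$. So $\bar a^*(s)$ belongs to a fixed countable set. Each level set of $\bar a^*$ is closed with empty interior, by the first fact. This proves (b).

*(c) Conclusion.* Suppose $g_j$, $j\in N$, has a pole at $t_0$ with leading coefficient $v$. Taking the leading coefficient in $F\wedge H=0$ gives $v\wedge H=0$ on the hyperplane $z_j=t_0$, for every $s$. This contradicts (b). Hence $F(s,\cdot)$ is entire, and the proof of (b) applies to $F$ as well.

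For $s$ outside a meagre set, the zero sets of both $F(s,\cdot)$ and $H(s,\cdot)$ therefore have codimension at least two. Away from them, $w$ and $1/w$ are holomorphic, being locally ratios of corresponding components. By Riemann's second extension theorem, a holomorphic function extends across an analytic set of codimension at least two. Thus $w(s,\cdot)=e^\varphi$ with $\varphi$ entire.

By (a), $w(s,\cdot)$ is also a ratio of exponential polynomials. Fix a point where the denominator is non-zero. On each complex line through that point, $w$ is an entire quotient of entire functions of order at most one, so it has order at most one. Having no zeros, it is the exponential of an affine function, by Hadamard's factorization theorem. Therefore $\varphi$ is affine on every such line, and hence on $\mathbb C^q$.

**Step 4: $q\ge2$ is impossible.** Fix $s$ as in Step 3. For $l\in N$, we have $D_l=\sum_{j\in N}e_{lj}\partial_j$, with $(e_{lj})$ invertible, and $\lambda_l=D_l\log w$ is constant in $z$.

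For distinct $l,l'\in N$, the identity $D_lD_{l'}H=0$ becomes $(D_l+\lambda_l)(D_{l'}+\lambda_{l'})F=0$. Differentiating in $u_j$, $j\in N$, gives

$$e_{lj}e_{l'j}\,g_j'''+(e_{lj}\lambda_{l'}+e_{l'j}\lambda_l)\,g_j''+\lambda_l\lambda_{l'}\,g_j'=0.$$

All three coefficients vanish by twistedness. The first shows that each column of $(e_{lj})$ has at most one non-zero entry, so after relabelling the matrix is diagonal. The second, with $j=l'$, then gives $\lambda_l=0$ for every $l\in N$.

By density and continuity, $w=w(s)$ on $Q$. After rescaling, $y_l=u_l+\xi_l^Ts$ for $l\in N$. If $S$ is empty, this already contradicts $l\in N$. Otherwise $\xi_l\ne0$, and differentiating $H=wF$ gives

$$h_l'(u_l+\xi_l^Ts)=w(s)g_l'(u_l).$$

This is impossible for the same reason as (S.1).

**Step 5: the links.** We have shown that $q=0$, so $\gamma_k=\beta_k$ after alignment. Lemma S1 now applies on a product of intervals around every point of the domain. Hence $w$ is locally constant, and by connectedness $w=c>0$.

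Finally, $\sum_k(h_k-cg_k)(u_k)=0$. Each summand is therefore locally constant, and so constant on $I_k$. ∎

### S3 Proof of Theorem 4.1

We first prove a linear version. Let $\Pi=I-mm^T$. Let $\mathcal Q\subset\mathcal X$ be any translate of a box for the true indices, with any radius, and define $V$ on it as in Section 4. Function norms are those of $L^2(\mathcal Q)$.

**Lemma S3.** *Under (A1)–(A3), there is $C<\infty$ such that $\|A\|+\|b\|\le C\|\Pi G\|$ for all $(A,b)\in V$.*

*Proof.* Complete $u_1,\dots,u_K$ by orthonormal coordinates on the orthogonal complement of the indices. Then $\mathcal Q$ is a product of $K$ intervals and a ball. Define

$$N_k(t)=\int\Pi\,du_{-k},$$

where the integral is over the slice $u_k=t$. This matrix is continuous in $t$. It is positive definite, because $F$ does not lie in a line on any slice.

*Injectivity.* Suppose $\Pi G=0$, that is, $F\wedge G=0$. Write $b_k^Tx=\sum_{j=1}^pE_{kj}u_j$. For $j>K$, differentiation in $u_j$ gives $F\wedge\sum_kE_{kj}g_k'=0$. By Lemma S2, $E_{kj}=0$.

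For distinct $i,j,k\le K$, apply $\partial_i^2\partial_j^2\partial_k$ in the sense of distributions. All terms containing an $h$ depend on at most two coordinates and disappear. What remains is

$$E_{ik}\,g_j''\wedge g_i'''+E_{jk}\,g_i''\wedge g_j'''=0.$$

Both exterior products are non-zero on a dense open set, because neither $g_i''$ nor $g_j''$ has a fixed direction on an interval. If either coefficient were non-zero, the two products would be proportional there. They would then represent the same plane, contrary to (A3). So $E_{ik}=0$ whenever $i\ne k$. Thus $b_k$ is parallel to $\beta_k$, and hence zero.

Now $\Pi A=0$. Integrating over a slice gives

$$N_k(t)h_k(t)=-\sum_{j\ne k}\int\Pi\,h_j(u_j)\,du_{-k}.$$

The right side is continuous, so each $h_k$ has a continuous version. By Lemma S1, $A$ is a constant multiple of $\mu$. Since $A\perp\mu$, we obtain $A=0$.

*The inequality.* Suppose it fails. Take $(A_n,b_n)\in V$ with $\|A_n\|+\|b_n\|=1$ and $\|\Pi G_n\|\to0$. Centre $h_{n2},\dots,h_{nK}$. The product structure then makes all $h_{nk}$ bounded in $L^2$.

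By injectivity, every weak limit point is zero. Hence $b_n\to0$, each $h_{nk}$ tends weakly to zero, and $\|\Pi A_n\|\to0$. On the other hand,

$$\|\Pi A_n\|^2=\sum_k\int h_{nk}^TN_kh_{nk}\,dt+\sum_{j\ne k}\int h_{nj}(u_j)^T\,\Pi\,h_{nk}(u_k)\,du,$$

up to a constant Jacobian. Each cross term is given by an integral operator with bounded kernel. Such an operator is compact, so the cross terms tend to zero. Since the $N_k$ are uniformly positive definite, $\|h_{nk}\|\to0$ for every $k$. This contradicts the normalization. ∎

Now suppose that Theorem 4.1 fails. Then some $\theta_n\in\Theta$ satisfy $D(\theta_n)>n\delta_n$, where $\delta_n=\|m_{\theta_n}-m\|_{L^2(\mathcal X)}$. Since $D$ is bounded, $\delta_n\to0$.

The class $\Theta$ is compact when the links carry the $C^3$ norm, and any limit point of $\theta_n$ has mean direction $m$. Pass to a convergent subsequence and apply Theorem 3.1. After alignment, rescaling and changes of intercepts, we may assume that $\beta_{nk}\to\beta_k$ and $g_{nk}\to g_k$ in $C^3(I_k)$.

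Write $\beta_{nk}=\mathcal P(\beta_k+b_{nk})$ with $b_{nk}\perp\beta_k$. Uniformly on any box $\mathcal Q\subset\mathcal X$,

$$\mu_{\theta_n}(x)=\sum_kg_{nk}(\beta_k^Tx)+\sum_kg_k'(\beta_k^Tx)\,b_{nk}^Tx+o(\|b_n\|).$$

Also $\|\Pi\mu_{\theta_n}\|\le C\delta_n$. Subtract from the first sum its orthogonal projection $c_n\mu$, where $c_n\to1$, and apply Lemma S3. After absorbing the remainder,

$$\|b_n\|+\Big\|\sum_k(g_{nk}-c_ng_k)(u_k)\Big\|\le C\delta_n.$$

By the product structure, there are $a_{nk}$ summing to zero such that $g_{nk}-c_ng_k-a_{nk}$ has $L^2$ norm $O(\delta_n)$ on the $k$th side of the box.

Choose a compact convex subset of $\mathcal X$ whose $k$th projection contains $J_k$ for every $k$, and cover it by the interiors of finitely many boxes in $\mathcal X$. On overlapping boxes, the constants $c_n,a_{nk}$ differ by $O(\delta_n)$, because $g_k$ is non-constant on every interval. By connectedness, one choice of constants serves for all the boxes. Hence $D(\theta_n)=O(\delta_n)$, a contradiction. ∎

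### S4 Proof of Theorem 4.2

Let $\ell_\theta=\psi(Y-m_\theta(X))-\psi(Y-m(X))$. By (A1) and (A4),

$$|\ell_\theta|\le C\|m_\theta(X)-m(X)\|,\qquad \mathbb E\ell_\theta\ge c\|m_\theta-m\|_{L^2(\mathcal X)}^2.$$

The projection is Lipschitz on $\{\|v\|\ge1\}$. Thus the class $\{\ell_\theta\}$ inherits the supremum-norm entropy bound $C\epsilon^{-1/\alpha}$ of a univariate Hölder ball.

The bracketing inequality for bounded classes (van der Vaart and Wellner, 1996, Lemma 3.4.2) bounds the expected supremum of the empirical process over $\|m_\theta-m\|_{L^2}\le\delta$ by a multiple of

$$\phi_n(\delta)=\delta^{1-1/(2\alpha)}+n^{-1/2}\delta^{-1/\alpha}.$$

Their Theorem 3.2.5 states that, given this modulus and a global quadratic lower bound on the excess risk, the minimizer has error $O_P(\epsilon_n)$ whenever $\phi_n(\epsilon_n)\le C\sqrt n\,\epsilon_n^2$. This holds for $\epsilon_n=n^{-\alpha/(2\alpha+1)}$. Theorem 4.1 gives the same rate for $D(\hat\theta)$. ∎

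### S5 Proof of Theorem 4.3

Expanding (A4) about $\mu(x)$ gives

$$\mathbb E[\dot\ell(Y,\mu(X))\mid X]=0,\qquad W\succeq 2c_0\,\Pi/\|\mu\|^2.\tag{S.2}$$

Since $W$ is bounded, Lemma S3 shows that $\langle\cdot,\cdot\rangle_W$ induces a norm on $V$ equivalent to $(\|A\|^2+\|b\|^2)^{1/2}$. In particular, $\chi$ is well defined.

**Preliminary estimates.** The Newton step is equivariant under alignment and is unaffected by changes of intercepts. It is also unaffected by rescaling $\tilde\mu$, because $\ell$ is homogeneous of degree zero in $v$. We may therefore normalize the preliminary estimator as in $D$.

Apply Theorem 4.2 with intervals $J_k$ containing $[-r,r]$ in their interiors, and condition on the first half of the sample. By tightness, it suffices to treat deterministic sequences for which the $\tilde g_k$ are bounded in $C^3$ and

$$\|\tilde B-B\|+\sum_k\|\tilde g_k-g_k\|_{L^2(J_k)}=O(\epsilon_n).$$

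Interpolation gives

$$\|\tilde g_k-g_k\|_\infty+\|\tilde g_k'-g_k'\|_{L^2}=O(\epsilon_n^{1/2}),\qquad \|\tilde g_k'-g_k'\|_\infty\to0$$

on $J_k$. Note that $\epsilon_n\le n^{-3/7}$, and that $\tilde{\mathcal Q}\subset\mathcal X$ for large $n$.

**Approximation.** Define $b_k^\circ\perp\tilde\beta_k$ by $\beta_k=\mathcal P(\tilde\beta_k+b_k^\circ)$. Let $A_1$ and $A_2$ be piecewise quadratic additive approximations to $\sum_kg_k(\tilde\beta_k^Tx)$ and $\tilde\mu$, respectively, with uniform errors $O(M^{-3})$. Choose $c_n=1+O(\epsilon_n)$ so that $A^\circ=c_nA_1-A_2$ is orthogonal to $\tilde\mu$.

Let $G^\circ$ correspond to $(A^\circ,b^\circ)\in V_n$, and put $\Delta=c_n\mu-\tilde\mu$. On $\tilde{\mathcal Q}$, Taylor expansion gives

$$\|\Delta\|_2=O(\epsilon_n),\qquad\|\Delta\|_\infty=O(\epsilon_n^{1/2}),\qquad\|\Delta-G^\circ\|_2=O(\epsilon_n^{3/2}+M^{-3}).$$

Consequently,

$$\dot\ell(Y,\tilde\mu)+\ddot\ell(Y,\tilde\mu)G^\circ=c_n^{-1}\dot\ell(Y,\mu)+\eta,\qquad \mathbb E[1_{\tilde{\mathcal Q}}\|\eta\|^2]=o(n^{-1}),\tag{S.3}$$

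because $\|\eta\|\le C(\|\Delta\|^2+\|\Delta-G^\circ\|)$ pointwise.

**Coercivity and representers.** Choose linear maps $L_n\to I$ that take $\mathcal Q$ onto $\tilde{\mathcal Q}$ and satisfy $\tilde\beta_k^TL_nx=\beta_k^Tx$. Composing $A$ with $L_n$ identifies $V_n$ with a subspace of the fixed Hilbert space of all pairs $(A,b)$, with $A$ additive on $\mathcal Q$ and $b\in\mathbb R^{Kp}$.

Under this identification, three properties hold. Unit vectors of $V_n$ are uniformly within $o(1)$ of $V$. Every element of $V$ is a limit of elements of $V_n$. The maps $(A,b)\mapsto G\circ L_n$ converge in operator norm to the corresponding map for the true parameter.

Define

$$\langle\cdot,\cdot\rangle_n=\mathbb E[1_{\tilde{\mathcal Q}}\,G_1^T\ddot\ell(Y,\tilde\mu)G_2].$$

Since $\tilde\mu-\mu\to0$ uniformly on $\tilde{\mathcal Q}$, (S.2) and Lemma S3 show that these forms are uniformly bounded and, for large $n$, uniformly coercive on $V_n$. After the change of variables, their weight matrices are bounded and converge in measure to $Wf$. This uses only the continuity in $L^1$ of composition with $L_n$. Hence $\langle v,\cdot\rangle_n\to\langle v,\cdot\rangle_W$ in norm for each fixed $v$.

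Let $v_n\in V_n$ and $v\in V$ represent a given coordinate functional $\lambda$ of $b$, for the respective forms. Take $v_n'\in V_n$ with $v_n'\to v$, and put $e_n=v_n-v_n'$. Then

$$c\|e_n\|^2\le\langle e_n,e_n\rangle_n=\lambda(e_n)-\langle v_n',e_n\rangle_n=o(\|e_n\|).$$

The last equality holds because $\lambda-\langle v,\cdot\rangle_W$ vanishes on $V$, and $e_n$ is within $o(\|e_n\|)$ of $V$. Thus $v_n\to v$. If $\chi_n$ is the matrix of functions associated with the representers in $V_n$, it follows that

$$1_{\tilde{\mathcal Q}}\chi_n\to1_{\mathcal Q}\chi\quad\text{in }L^2.\tag{S.4}$$

**Expansion.** Take an orthonormal basis of $V_n$, and let $\Phi(x)$ be the matrix of its functions $G$, set to zero outside $\tilde{\mathcal Q}$. For piecewise quadratics, $\sup_x\|\Phi(x)\|_F^2=O(M)$. Define

$$\hat\Gamma=\mathbb P_2[\Phi^T\ddot\ell(Y,\tilde\mu)\Phi],\qquad\Gamma=\mathbb E\hat\Gamma,\qquad Z_n=\mathbb P_2[\Phi^T\dot\ell(Y,\mu)].$$

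The eigenvalues of $\Gamma$ are bounded above and away from zero. Variance calculations and (S.2) give

$$\|\hat\Gamma-\Gamma\|=O_P(Mn^{-1/2}),\qquad\|Z_n\|=O_P(M^{1/2}n^{-1/2}).$$

In particular, (2.3) has a unique solution with probability tending to one. The same calculation gives $\|\mathbb P_2[\Phi^T\Phi]\|=O_P(1)$. By Cauchy–Schwarz and (S.3), $\|\mathbb P_2[\Phi^T\eta]\|=o_P(n^{-1/2})$.

By (2.3) and (S.3), the coefficient vector of $(\hat A-A^\circ,\hat b-b^\circ)$ is

$$-\hat\Gamma^{-1}\{c_n^{-1}Z_n+\mathbb P_2[\Phi^T\eta]\}=-c_n^{-1}\Gamma^{-1}Z_n+O_P(M^{3/2}/n)+o_P(n^{-1/2}).$$

Since $M^{3/2}/n=o(n^{-1/2})$, taking the $b$-component and using (S.2) and (S.4) gives

$$\hat b-b^\circ=-\mathbb P_2[1_{\mathcal Q}\,\chi^T\dot\ell(Y,\mu)]+o_P(n^{-1/2}).$$

The derivative of $\mathcal P$ at $\tilde\beta_k$ is the identity on $\tilde\beta_k^\perp$. Therefore $\check\beta_k-\beta_k=\hat b_k-b_k^\circ+o_P(n^{-1/2})$, and the central limit theorem completes the proof. ∎
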